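# Tree Embeddings for Rooted Fault-tolerant Networks and the λ-connected k-MST Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the λ-connected $k$-MST problem we are given an undirected $n$-vertex graph with non-negative edge costs and a root. We must buy a cheapest subgraph in which $k$ vertices each have λ disjoint paths to the root, and other vertices may be used as relays. Constant factors are known for $\lambda=1$ and polylogarithmic factors for $\lambda=2$. To our knowledge, no polylogarithmic factor was known for any $\lambda\ge3$. We give a randomized algorithm with expected ratio $O(\lambda^9\log^{10}n)$ for every $\lambda\le n$, for both edge-disjoint and vertex-disjoint paths.

The algorithm comes from a tree embedding theorem for rooted λ-connectivity. We sample a weighted tree that never underestimates the cost of λ-connecting a set of vertices to the root. For each set, it overestimates that cost by an expected factor of $O(\lambda^9\log^{10}n)$. The theorem also gives an approximation algorithm for the group Steiner problem in which one vertex of each group must be λ-connected to the root. Finally, we show that if relays are forbidden, the edge-disjoint problem on multigraphs is as hard as Label Cover already for $\lambda=3$.

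## 1 Introduction

Let $G$ be an undirected graph on $n$ vertices with non-negative integer edge costs $c$ and a root $r$. Parallel edges are allowed. Fix an integer $1\le\lambda\le n$. A subgraph *serves* a vertex $v\ne r$ if it contains λ disjoint paths from $v$ to $r$. Our algorithms work both when "disjoint" means edge-disjoint and when it means internally vertex-disjoint. The *λ-connected $k$-MST problem* asks for a cheapest subgraph that serves $k$ vertices, optionally from a specified subset. The other vertices on the paths are relays and need not be served.

The main result of this paper is that the cost of serving a set of vertices behaves like the cost of connecting it in a tree, up to a factor polynomial in λ and $\log n$. Problems that ask us to choose which vertices to serve can therefore be solved on a tree. The λ-connected $k$-MST problem is one example. Another is the *λ-connected group Steiner problem*, in which one vertex from each of $m$ given groups must be served.

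### Previous work

For $\lambda=1$, Blum, Ravi and Vempala [2] gave the first constant factor. They grow a tree with a good ratio of cost to vertices, trim it if it is too large, and boost it if it is too small. Garg [11] improved the factor to 2, and Gholami et al. [13] recently obtained 1.94281.

For $\lambda=2$, the ratio $O(\log n\log k)$ was obtained by Lau, Naor, Salavatipour and Singh [18] for edge connectivity and by Chekuri and Korula [5] for vertex connectivity. The latter authors asked about $\lambda>2$. Safari and Salavatipour [21] gave a constant factor for edge connectivity in complete graphs with metric costs. Unlike for trees, that assumption is a real restriction.

The embeddings of Bartal [1] and of Fakcharoenphol, Rao and Talwar [10] reduce the case $\lambda=1$ to trees. Gupta, Krishnaswamy and Ravi used low-stretch trees, together with their non-tree edges, for online survivable network design [14] and for the group Steiner problem with two edge-disjoint paths [15].

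For larger λ, the group problem was approximated in graphs of bounded treewidth [3]. It is as hard as Label Cover when λ is unbounded [4]. Chen, Laekhanukit, Liao and Zhang [7] treat general graphs for a different group problem, in which the λ paths may end at different members of a group. Their solutions need not serve any vertex.

### Main result

**Theorem 1** *The λ-connected $k$-MST problem, with edge-disjoint or vertex-disjoint paths, has a randomized algorithm with expected performance ratio $O(\lambda^9\log^{10}n)$. Its expected running time is polynomial, with λ part of the input.*

Theorem 1 rests on the following embedding. Let $W$ be the set of vertices that $G$ itself serves, and call them *terminals*. For $X\subseteq W$, let $\mathrm{opt}(X)$ be the least cost of a subgraph that serves all of $X$.

**Theorem 2** *In expected polynomial time one can sample a rooted tree whose leaves are the terminals, and an edge set $F_A$ of $G$ for each node $A$, with the following properties.*

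*(i) For every terminal $v$, the union of the sets $F_A$ on the path from the root of the tree to $v$ serves $v$.*

*(ii) For $X\subseteq W$, let $w(X)$ be the sum of $c(F_A)$ over all nodes on the paths from the root to $X$. For every $X$,*
$$\mathbb E[w(X)]\le O(\lambda^9\log^{10}n)\cdot \mathrm{opt}(X).$$

By (i), we always have $w(X)\ge\mathrm{opt}(X)$. The tree does not depend on $X$. Each terminal can therefore fix its λ paths in advance, and for every set of terminals the union of their paths is within the stated factor of optimal in expectation.

**Theorem 3** *The λ-connected group Steiner problem with $m$ groups, with edge-disjoint or vertex-disjoint paths, has a randomized algorithm with expected polynomial running time and expected ratio $O(\lambda^9\log^{11}n\log(2m))$.*

The $(k,\lambda)$-subgraph problem of [18] forbids relays: the whole subgraph must be λ-edge-connected and have at least $k$ vertices. This makes no difference for $\lambda\le2$, but it does for $\lambda=3$.

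**Theorem 4** *For every fixed $\epsilon>0$, the $(k,3)$-subgraph problem on multigraphs has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

We have not optimized the exponents, and for $\lambda\le2$ the earlier ratios are better. We do not determine whether a constant factor is possible for fixed $\lambda\ge3$ when relays are allowed.

Section 2 describes the construction of the tree. Section 3 proves Theorem 2, and Section 4 proves the other three theorems.

## 2 Algorithm

### 2.1 Overview

Distances say little about the cost of λ-connectivity. Take a circular ladder with unit costs and $\lambda=3$. Serving even one vertex off the root's rung requires going all the way around, while serving every vertex costs only a constant factor more.

We therefore ask for a different property of a cluster than small diameter. A cluster at scale $T$ should contain a few *representatives*, such that each of its other terminals has λ disjoint paths of length $O(\lambda T)$ to the representatives and the root. Once the representatives are served, any terminal of the cluster is cheap to serve. A stretch of the ladder, for example, is represented by its ends. Each node of our tree is a cluster, and it buys the paths from its own representatives to those of its parent.

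Clusters are cut out by *moats*. If a terminal lacks λ short disjoint paths to some set, flow duality surrounds it with a wide moat that has at most $\lambda-1$ bridges at each radius. Any solution serving the terminal must also cross the moat away from the bridges, and it pays for that crossing. As in [2], disjoint moats give the lower bound. We arrange the moats into a few disjoint families and cut each moat at a random radius. Terminals that no cut separates form a cluster.

Several ingredients have antecedents:

- Flow duals serve as balls in single-sink connectivity [6], and ball growing with few exceptional edges appears in work on multiroute cuts [16].
- Lemmas 2 and 3 are inspired by isolating cuts [19].
- The nested random samples follow Thorup and Zwick [22].
- Lemma 5 combines Clarkson's sampling argument [9] with a relative of Chuzhoy and Khanna's bound on connecting terminals to one another [8].
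- The induction in Lemma 6 follows Mader [20].

### 2.2 Description

We treat both kinds of connectivity together. Subdivide every edge once, giving its cost to one half and cost zero to the other. The subdivision vertices are *fragile*. For vertex connectivity, all original vertices except $r$ are fragile too. The remaining vertices are *safe*. From now on $V$ is the vertex set of the subdivided graph. Terminals are still original vertices, and $n$ still counts original vertices.

A *fan* from a terminal $v$ to a set $N\not\ni v$ consists of λ paths from $v$ to $N$ such that no fragile vertex other than $v$ lies on two of them. The condition includes endpoints. An *$h$-fan* is a fan in which every path has cost at most $h$.

A subgraph serves $v$ exactly when it contains a fan from $v$ to $\{r\}$. By Menger's theorem, this means that no set of fewer than λ fragile vertices other than $v$ separates $v$ from $r$. Deleting such a set leaves one path of any fan from $v$ intact, including its endpoint. Hence we have:

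> **(F)** A subgraph that serves every vertex of $B\subseteq W$ and contains a fan from $v$ to $B\cup\{r\}$ also serves $v$.

**Moats.** A *moat of height $h$* is a pair of functions $\mathrm{lo},\mathrm{hi}:V\to[0,h]$ with $\mathrm{lo}\le\mathrm{hi}$ such that:

- **(M1)** $\mathrm{lo}(a)\le\mathrm{hi}(b)+c_{ab}$ for every edge $ab$, in both directions.
- **(M2)** $\mathrm{lo}=\mathrm{hi}$ on safe vertices, and $\mathrm{hi}(r)=0$.
- **(M3)** For every $t$, the set $\Gamma(t)=\{u:\mathrm{lo}(u)\le t<\mathrm{hi}(u)\}$ of *bridges at $t$* has at most $\lambda-1$ vertices.

The *core* of the moat is $\{u:\mathrm{lo}(u)>0\}$, and its *peak* is $\{u:\mathrm{lo}(u)=h\}$. The *width* of $u$ is $\mathrm{wd}(u)=\mathrm{hi}(u)-\mathrm{lo}(u)$. By (M3), the total width is at most $(\lambda-1)h$. By (M1), every path $P=u_0,\dots,u_s$ satisfies
$$\mathrm{lo}(u_0)-\mathrm{lo}(u_s)\le c(P)+\sum_{i=1}^s\mathrm{wd}(u_i).\tag{1}$$

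Let $J\subseteq[0,h)$ be a finite union of intervals of the form $[a,b)$. To *restrict* a moat to $J$, replace each value $y$ by the measure of $J\cap[0,y)$. This map is non-decreasing and 1-Lipschitz, so it preserves (M1) and (M2). Every nonempty new set of bridges equals $\Gamma(t)$ for some $t\in J$. The result is thus a moat whose height is the measure of $J$, even if (M3) originally held only for $t\in J$.

**Fences.** Cutting a moat at $t\ge0$ gives a *fence* $(S,\Gamma)$, where $S=\{u:\mathrm{lo}(u)>t\}$ and $\Gamma=\Gamma(t)$. The fence *encloses* the vertices of $S$. The set $\Gamma$ consists of fewer than λ fragile vertices, and $r\notin S\cup\Gamma$. A *leak* is an edge from $S$ to $V\setminus(S\cup\Gamma)$. Given a family of fences, the *pattern* of a vertex is the set of fences that enclose it.

**Subroutines.** The algorithm uses three procedures, given in Section 3.

- TEST$(v,N,h)$ returns an $h$-fan from $v$ to $N$, or a moat separating $v$ from $N$ (Lemma 1).
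- PACK replaces a collection of moats by a few *packings*, which are families of moats with disjoint cores (Lemma 3).
- SELECT chooses the representatives of a cluster (Lemma 5).

Put $L=\lceil\log_2 n\rceil$ and $\ell=L+2$, and let
$$q_0=\lambda(L+1)+\ell+2,\qquad q=q_0+\lceil4\lambda\ell\ln(\lambda n)\rceil+1=O(\lambda L^2).$$
At scale $T$ we use
$$\Delta=\frac{T}{2\ell},\qquad h_j=2T-2j\Delta\quad(0\le j\le\ell),\qquad \eta=\frac{\Delta}{8\lambda L}.$$

The algorithm is in Figure 1. Each node $A$ is a set of terminals with representatives $B_A\subseteq A$. We will show that the algorithm maintains the following invariant.

> **(I)** If $A$ is a node of level $i$, then for every $v\in A\setminus B_A$ we have an $(8\lambda2^i)$-fan from $v$ to $B_A\cup\{r\}$.

```
 1  Let i1 be the least integer with 2^i1 ≥ max(1, c(G)),
      and i0 the greatest integer with 8λ·2^i0 < 1.
 2  The root is the node W of level i1, with B_W = F_W = ∅.
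 3  For i = i1−1 down to i0, with T = 2^i:
 4      N_ℓ ← W ∪ {r}.  For j = ℓ−1 down to 0, form N_j from N_{j+1}
          by keeping r, and each other vertex independently with
          probability 1/2.
 5      For each j < ℓ and v ∈ W − N_j, run TEST(v, N_j, h_j).
          Let U_j be the set of v for which it returns a moat π_{j,v}.
 6      If N_0 ≠ {r}, or the core of some π_{j,v} has more than q_0
          vertices of N_{j+1}, go back to step 4.
 7      For each j < ℓ, restrict the moats π_{j,v} to [h_j − Δ, h_j)
          and apply PACK.  The resulting moats have index j.
 8      Choose t uniformly from [η/2, η) and cut all these moats at t.
          This gives the fences of level i.
 9      Split each node of level i+1 into children according to the
          patterns in the fences of level i.
10      For each child A, with parent A':
11          If its pattern is empty, B_A ← ∅.  Otherwise B_A ← SELECT(A).
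12          F_A ← the union, over b ∈ B_A − B_A', of the fans from b
              given by (I) for A'.
13  For each node A of level i0 and each v ∈ A, attach a leaf v to A.
      Its edge set is the fan from v given by (I), or ∅ if v ∈ B_A.
```

Figure 1: The construction of the tree.

## 3 Analysis

### 3.1 Growing and packing moats

Write $y^+=\max(y,0)$.

**Lemma 1** *Let $r\in N\subseteq W\cup\{r\}$, let $v\in W\setminus N$, and let $h>0$. There is a deterministic polynomial-time procedure TEST$(v,N,h)$ that returns either*

*(a) an $h$-fan from $v$ to $N$, or*

*(b) a moat of height $h$ whose peak contains $v$ and whose core avoids $N$.*

*For fixed $h$, at most $(n+1)^\lambda$ different moats are returned over all $v$ and $N$.*

**Proof.** Replace each vertex $u$ by an arc $u_{\rm in}\to u_{\rm out}$ of cost zero. Its capacity is 1 if $u$ is fragile and $u\ne v$, and infinite otherwise. Replace each edge $ab$ by arcs $a_{\rm out}\to b_{\rm in}$ and $b_{\rm out}\to a_{\rm in}$ of cost $c_{ab}$ and infinite capacity.

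Consider the integral flows of value at most λ from $v_{\rm in}$ to $\{u_{\rm out}:u\in N\}$. Choose one that minimizes its cost minus $h$ times its value. Break ties by taking the lexicographically smallest flow vector in a fixed order of the arcs. This is a minimum-cost flow problem with perturbed costs. The chosen flow has no cycles, so it decomposes into paths. Each path costs at most $h$, since otherwise we could improve the flow by dropping it. If there are λ paths, return them.

Otherwise let $d$ denote distance from $v_{\rm in}$ in the residual graph, which has no negative cycle. We claim that $d\ge0$. A path of negative cost stays negative if we stop it after its last reverse arc. From there, reverse arcs lead back to $v_{\rm in}$, which would give a negative closed walk. Now define
$$\mathrm{hi}(u)=(h-d(u_{\rm in}))^+,\qquad \mathrm{lo}(u)=(h-d(u_{\rm out}))^+.$$

If $u$ carries flow, the reverse of its arc gives $d(u_{\rm in})\le d(u_{\rm out})$. If it does not, the same inequality holds because $u_{\rm out}$ can be entered only from $u_{\rm in}$. So $\mathrm{lo}\le\mathrm{hi}$, with equality unless the arc of $u$ is saturated.

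For $u\in N$ we have $d(u_{\rm out})\ge h$, since otherwise augmenting would improve the flow. Thus the core avoids $N$ and (M2) holds. Also, $v$ is in the peak. The uncapacitated arcs give (M1).

Along a flow path, $d$ is non-decreasing. The intervals $[\mathrm{lo}(u),\mathrm{hi}(u))$ of its vertices are therefore disjoint. There are at most $\lambda-1$ flow paths, so (M3) holds.

Finally, the moat is determined by $v$ and the flow. The same flow is chosen if $N$ is replaced by the set of endpoints of the flow paths, which has at most $\lambda-1$ vertices. This gives the count. ∎

Given moats of height $h$ indexed by a set $I$, we *uncross* them by setting
$$\mathrm{lo}'_i=\Big(\mathrm{lo}_i-\max_{j\ne i}\mathrm{hi}_j\Big)^+,\qquad \mathrm{hi}'_i=\Big(\mathrm{hi}_i-\max_{j\ne i}\mathrm{lo}_j\Big)^+,$$
where an empty maximum is zero. The new pairs need not satisfy (M3), but they do so on average.

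**Lemma 2** *Each uncrossed pair satisfies (M2), and satisfies (M1) and (1) with $2c$ in place of $c$. The new cores are disjoint and lie in the corresponding old cores. The total width of all the new pairs is at most $|I|(\lambda-1)h$.*

**Proof.** Property (M2) is immediate. For an edge $ab$, we have $\mathrm{lo}_i(a)\le\mathrm{hi}_i(b)+c_{ab}$ and $\max_{j\ne i}\mathrm{lo}_j(b)\le\max_{j\ne i}\mathrm{hi}_j(a)+c_{ab}$. Together these give $\mathrm{lo}'_i(a)\le\mathrm{hi}'_i(b)+2c_{ab}$. If $\mathrm{lo}'_i(u)>0$, then $\mathrm{lo}_i(u)$ is positive and exceeds every other $\mathrm{lo}_j(u)$. This proves the claim about cores.

For the widths, fix $u$ and $t\ge0$. Call an index $j$ *inside* if $t<\mathrm{lo}_j(u)$, a *bridge* if $\mathrm{lo}_j(u)\le t<\mathrm{hi}_j(u)$, and *outside* otherwise. Then $\mathrm{hi}'_i(u)$ measures the $t$ at which $i$ is not outside and no other index is inside. Likewise, $\mathrm{lo}'_i(u)$ measures the $t$ at which $i$ is inside and all others are outside. Count the indices for which $t$ contributes to the difference.

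- If no index is inside, they are exactly the bridges.
- If one index is inside, only it can contribute, and only if some other index is a bridge.
- If two or more are inside, none contributes.

In each case the count is at most the number of bridges. Integrating over $t$ gives $\sum_i\mathrm{wd}'_i(u)\le\sum_i\mathrm{wd}_i(u)$. Now sum over $u$. ∎

**Lemma 3** *Let $U\subseteq W$, and suppose each $v\in U$ lies in the peak of a moat $\sigma_v$ of height $\Delta$. In expected polynomial time, PACK finds $O(\lambda^2L^3)$ packings of moats of height $\eta=\Delta/(8\lambda L)$. Every vertex of $U$ lies in the peak of a new moat, and every new core lies in the core of some $\sigma_v$.*

**Proof.** We work in rounds. Let $U'$ be the set of vertices not yet covered, and put $h=\Delta/(2L)$. Choose $s\in\{0,\dots,2L-1\}$ and $j\in\{1,\dots,L+1\}$ uniformly at random. Form $I$ by taking each $v\in U'$ independently with probability $2^{-j}$. Restrict each $\sigma_v$ with $v\in I$ to $[sh,(s+1)h)$. Call $u\in U'$ *private* if it lies in the peak of one restricted moat and has $\mathrm{hi}(u)=0$ in all the others.

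We first show that many vertices are private. Choose $u\in U'$ uniformly. Let $n_s$ count the $v\in U'$ with $\mathrm{lo}_v(u)\ge sh$. Since $n_0\le2^L$ and $n_{2L}\ge1$, at least half the choices of $s$ satisfy $n_s\le2n_{s+1}$.

Let $g_s$ count the $v\in U'$ for which $u$ is a bridge of $\sigma_v$ at $sh$. By (M3), the mean of $g_s$ over $u$ is at most $\lambda-1$. So with probability at least $1/4$ we have both $n_s\le2n_{s+1}$ and $g_s\le4\lambda$.

Suppose both hold. Put $b=n_{s+1}\ge1$, and let $a$ count the $v\in U'$ with $\mathrm{hi}_v(u)>sh$. Then $b\le a\le n_s+g_s\le6\lambda b$. With probability $1/(L+1)$ we have $1/(4a)<2^{-j}\le1/(2a)$. In that case $u$ is private with probability at least
$$b\,2^{-j}(1-2^{-j})^{a-1}\ge\frac b{8a}\ge\frac1{48\lambda}.$$
The expected fraction of private vertices is thus at least $\gamma=1/(192\lambda(L+1))$. The fraction is at least $\gamma/2$ with probability at least $\gamma/2$, and we resample until this happens.

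Next we cover the private vertices. Uncross the restricted moats of $I$. By Lemma 2, at least a $1/(2\lambda)$ fraction of the new pairs have total width at most $(\lambda-\frac12)h$. For such a pair, the values $t\in[0,h)$ with at most $\lambda-1$ bridges have measure at least $h/(2\lambda)$. Restrict the pair to a set of these values of measure exactly $h/(2\lambda)$, and then halve both functions. Restricting gives (M3), and halving restores (M1). We obtain moats of height $h/(4\lambda)=\eta$ with disjoint cores, which form one packing.

Remove their indices from $I$, uncross the remaining restricted moats afresh, and continue. After $O(\lambda L)$ packings, $I$ is empty. A vertex that is private to $v$ has $\mathrm{lo}'_v=h$ in every uncrossing that involves $v$. It therefore lies in the peak of the moat made from $v$.

Each round covers a $\gamma/2$ fraction of $U'$, so $O(\lambda L^2)$ rounds suffice. None of the operations enlarges a core. ∎

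Since $t<\eta$ in step 8, every vertex of $U_j$ is enclosed by a fence of index $j$.

### 3.2 Upper bound

We now bound the cost of a single node. The first step finds a small set to which all its terminals have short fans. This set need not lie in the node, and its members need not be terminals.

**Lemma 4** *Let $A$ be a node created at scale $T$ whose pattern in step 9 is nonempty. There is a set $M\subseteq V$ with $|M|\le q$ such that every $u\in A\setminus M$ has a $2T$-fan to $M$.*

**Proof.** Let $j$ be the largest index of a fence in the pattern. By step 7 and Lemma 3, some moat $\pi=\pi_{j,v}$ has $\mathrm{lo}(u)>h_j-\Delta$ for all $u\in A$. Let $M_0$ be the part of $N_{j+1}$ in the core of $\pi$. By step 6, $|M_0|\le q_0$. Also $A\cap N_{j+1}\subseteq M_0$, which settles the case $j+1=\ell$.

Otherwise, the choice of $j$ implies that $A$ avoids $U_{j+1}$. So every $u\in A\setminus M_0$ has a fan to $N_{j+1}$ whose paths cost at most $h_{j+1}=h_j-2\Delta$. Fix these fans.

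Consider a path of one of them that does not end in $M_0$. It ends at a vertex with $\mathrm{lo}=0$. By (1), the widths of its vertices after the first sum to more than $\Delta$. The total width of $\pi$ is at most $2\lambda T=4\lambda\ell\Delta$. By averaging, any collection of such paths has a vertex that lies on at least a $1/(4\lambda\ell)$ fraction of them.

There are at most $\lambda n$ such paths, so a greedy choice of at most $q-q_0$ vertices meets them all. Add these vertices to $M_0$ to form $M$, and stop each path at its first vertex of $M$. ∎

The second step replaces $M$ by representatives from inside the node. This is what makes them cheap to connect to the representatives of the parent.

**Lemma 5** *Let $A\subseteq W$. Suppose there is a set $M$ with $|M|\le q$ such that every $u\in A\setminus M$ has a $2T$-fan to $M$. In expected polynomial time, and without knowing $M$, SELECT finds $B\subseteq A$ with $|B|=O(\lambda^2qL)$, together with an $8\lambda T$-fan from every vertex of $A\setminus B$ to $B\cup\{r\}$.*

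**Proof.** Put $h=8\lambda T$. For $Q\subseteq A$, call $v\in Q$ *lonely* if TEST$(v,(Q\setminus\{v\})\cup\{r\},h)$ returns a moat. We claim that every $Q$ has at most $4\lambda^2q$ lonely vertices.

The moat of a lonely vertex $v$ has $\mathrm{lo}=0$ on $Q\setminus\{v\}$. By (M3) at $t=0$, it has $\mathrm{hi}>0$ on at most $\lambda-1$ of these vertices. Join $v$ to those that are lonely. Every subgraph of the resulting graph has average degree at most $2\lambda-2$. Hence there is an independent set $I$ containing at least a $1/(2\lambda)$ fraction of the lonely vertices.

Uncross the moats of $I$. Independence gives $\mathrm{lo}'_v(v)=h$ for each $v\in I$. The new cores are disjoint, so at most $q$ of them meet $M$. For any other $v\in I$, we have $v\notin M$, and its $2T$-fan ends at vertices with $\mathrm{lo}'_v=0$. By (1) with doubled costs, each of the λ paths carries width at least $h-4T$ after its first vertex. Vertices of positive width are fragile, so none is counted twice. The pair of $v$ therefore has total width at least $\lambda(h-4T)=(\lambda-\frac12)h$. Lemma 2 gives
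$$(|I|-q)\left(\lambda-\tfrac12\right)\le|I|(\lambda-1).$$
Thus $|I|\le2\lambda q$, and the claim follows.

Let $s=16\lambda^2q$, and start with $A'=A$ and $B=\emptyset$. If $|A'|\le s$, add $A'$ to $B$ and stop. Otherwise choose a uniform $s$-element subset $B'$ of $A'$, and run TEST$(v,B'\cup\{r\},h)$ for all $v\in A'\setminus B'$.

For a uniform such $v$, the set $B'\cup\{v\}$ is a uniform subset of size $s+1$, and $v$ is a uniform member of it. By the claim, $v$ receives a moat with probability at most $1/4$. So with probability at least $1/2$, at most half the tested vertices receive moats. Resample until this happens. Then add $B'$ to $B$, and repeat with $A'$ replaced by the vertices that received moats. At most $L+1$ sets are added to $B$. ∎

We can now verify (I). At the root, every terminal has a fan to $\{r\}$, and its paths cost at most $c(G)$. A node with empty pattern in step 9 avoids $U_0$, so its terminals have $2T$-fans to $N_0=\{r\}$. For all other nodes, (I) follows from Lemmas 4 and 5.

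By induction and (F), the edge sets on the path from the root to a node $A$ serve all of $B_A$. One more application of (F) at the leaves proves Theorem 2(i).

The leaves cost nothing, since costs are integers and $8\lambda2^{i_0}<1$. A node $A$ of level $i$ buys at most $|B_A|$ fans, each of cost at most $8\lambda^22^{i+1}$. Therefore
$$c(F_A)=O(\lambda^5L^3)\,2^i.\tag{2}$$

### 3.3 Lower bound

Fix $X\subseteq W$ and a cheapest subgraph $H$ that serves $X$. We show that $H$ must be expensive if $X$ meets many nodes. Call a fence *relevant* if it encloses a vertex of $X$. Every relevant fence has a leak in $H$, since otherwise its bridges would separate that vertex from $r$.

**Lemma 6** *Take any family of fences. Let $\mu$ count the pairs consisting of a relevant fence and one of its leaks in $H$. Then the vertices of $X$ have at most $3\lambda\mu$ distinct nonempty patterns.*

**Proof.** Discard the fences that are not relevant. At most $\mu$ remain. Let $Y$ consist of their bridges, together with one fragile endpoint of each of their leaks in $H$. Then $|Y|\le\lambda\mu$, so $X\cap Y$ accounts for at most $\lambda\mu$ patterns.

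For each fence $(S,\Gamma)$, a component of $H-Y$ lies either inside $S$ or outside $S\cup\Gamma$. So all its vertices have the same pattern. At most $\mu$ components contain an endpoint of a leak in $H$.

Among the other components that meet $X$, choose one for each nonempty pattern that occurs. For a nonempty family $\mathcal K$ of chosen components, let $\partial\mathcal K\subseteq Y$ be the set of their neighbors in $H$. We prove by induction that
$$|\mathcal K|\le|\partial\mathcal K|-\lambda+1.\tag{3}$$

A single chosen component contains a vertex of $X$. It does not contain $r$, whose pattern is empty. Its neighbors are fragile and separate that vertex from $r$, so there are at least λ of them.

If $|\mathcal K|\ge2$, some fence $(S,\Gamma)$ splits $\mathcal K$ into nonempty families $\mathcal K_1$ inside $S$ and $\mathcal K_2$ outside $S\cup\Gamma$. No chosen component touches a leak in $H$. Hence $\partial\mathcal K_1\subseteq S\cup\Gamma$, while $\partial\mathcal K_2$ avoids $S$. These two sets share at most $|\Gamma|\le\lambda-1$ vertices. Adding (3) for $\mathcal K_1$ and $\mathcal K_2$ gives (3) for $\mathcal K$.

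At most $|Y|$ components were therefore chosen. The number of nonempty patterns is at most $\lambda\mu+\mu+\lambda\mu\le3\lambda\mu$. ∎

Let $\mu_i$ be the value of $\mu$ for the fences of level $i$.

**Lemma 7** *We have $\mathbb E[\mu_i]=O(\lambda^3L^6)\,c(H)/2^i$. If $2^i>32\lambda\ell L\,c(H)$, then $\mu_i=0$.*

**Proof.** Condition on the moats of level $i$. They form $O(\lambda^2L^4)$ packings of height $\eta=2^i/(16\lambda\ell L)$. An edge $ab$ is a leak with $a$ enclosed only if $\mathrm{hi}(b)\le t<\mathrm{lo}(a)$. By (M1), this has probability at most $2c_{ab}/\eta$. It also requires $a$ to be in the core, which holds for at most one moat in each packing. Counting both directions, each packing contributes at most $4c(H)/\eta$ to $\mathbb E[\mu_i]$. This proves the first statement.

Now suppose some fence of level $i$ is relevant. Its moat has $\mathrm{lo}(x)>\eta/2$ for some $x\in X$. Cutting that moat anywhere in $[0,\eta/2)$ therefore gives a fence with a leak in $H$. For this moat, an edge $e$ can leak in only one direction, and it does so on an interval of length at most $c_e$. Hence $c(H)\ge\eta/2$, which proves the second statement. ∎

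We now prove Theorem 2(ii). Distinct nodes of level $i$ have distinct patterns in the family of all fences of levels $i$ and above. A node whose pattern in this family is empty buys nothing. By Lemma 6, at most $3\lambda\sum_{i'\ge i}\mu_{i'}$ nodes of level $i$ meet $X$ and have positive cost. By (2) and Lemma 7, their expected total cost is
$$O(\lambda^5L^3)\,2^i\cdot3\lambda\sum_{i'\ge i}O(\lambda^3L^6)\frac{c(H)}{2^{i'}}=O(\lambda^9L^9)\,c(H).$$

Levels with $2^i>32\lambda\ell L\,c(H)$ contribute nothing. Each level has at most $n$ nodes, so by (2) the levels with $2^i\le c(H)/n$ contribute $O(\lambda^5L^3)\,c(H)$ in total. Since $\lambda\le n$, only $O(L)$ levels remain. Therefore $\mathbb E[w(X)]=O(\lambda^9L^{10})\,\mathrm{opt}(X)$.

### 3.4 Termination and running time

It remains to bound the repetitions in step 6. The probability that $N_0\ne\{r\}$ is at most $n2^{-\ell}\le1/4$.

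For the other test, fix $j$ and condition on $N_{j+1}$. By Lemma 1, there are at most $(n+1)^\lambda$ possible moats of height $h_j$. A moat is returned only if its core avoids $N_j$. If its core has more than $q_0$ vertices of $N_{j+1}$, this has probability at most $2^{-q_0}$. Summing over moats and over $j$ gives at most $\ell(n+1)^\lambda2^{-q_0}\le1/4$. So each attempt succeeds with probability at least $1/2$.

The number of levels is polynomial in the input length. Each final moat comes from shortest-path distances by a constant number of restrictions, uncrossings and halvings, so its values have polynomial length. In step 8 it suffices to sample the interval between consecutive values that contains $t$. The expected running time is therefore polynomial.

All fans that we buy begin and end at original vertices, so the sets $F_A$ consist of whole edges of $G$. This completes the proof of Theorem 2. ∎

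## 4 Completion

**Proof of Theorem 1.** Sample the tree, and find a set $X$ of $k$ eligible terminals that minimizes $w(X)$. This is a standard dynamic program. For each node and each $j\le k$, it records the least weight needed to reach $j$ eligible leaves below that node, merging the children one at a time.

Output the union of the edge sets on the paths from the root to $X$. It serves $X$ by Theorem 2(i). If an optimal solution serves the $k$ eligible vertices $X^*$, our output costs at most $w(X)\le w(X^*)$. Now apply Theorem 2(ii) to $X^*$. ∎

Edge connectivity is transitive. Trying every root therefore gives the same ratio for the unrooted problem of making $k$ vertices pairwise λ-edge-connected.

**Proof of Theorem 3.** Intersect each group with $W$ and sample the tree. Put the weight $c(F_A)$ on the edge from $A$ to its parent. This is an ordinary group Steiner instance on a tree. By Theorem 2(ii), its expected optimum is $O(\lambda^9\log^{10}n)$ times the original optimum.

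Garg, Konjevod and Ravi [12] give a randomized polynomial-time $O(\log n\log(2m))$-approximation for group Steiner on trees with $m$ groups of size at most $n$. By Theorem 2(i), its output maps back to a feasible subgraph of no greater cost. ∎

**Proof of Theorem 4.** We reduce from MinRep, a minimization form of Label Cover. An instance is a bipartite graph whose vertices are called *labels* and whose edges are partitioned into *superedges*. We must choose as few labels as possible so that every superedge has an edge with both ends chosen. For every fixed $\epsilon>0$, MinRep has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [17].

Start with a hub $z$ and add the following vertices. Every edge costs zero unless stated otherwise.

1. For each label $u$, let $d=\max(3,\deg u)$. Add a cycle on $2d$ vertices, one of whose edges costs 1. Add $d$ *ports*, and join the $i$-th port to $z$ and to cycle vertices $2i-1$ and $2i$.
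2. For each superedge, add a vertex $s$ joined to $z$ by two parallel edges.
3. For each edge $uv$ of that superedge, add a *link* vertex joined to $s$, to a port of $u$, and to a port of $v$. No port is used by two links.
4. Let $K$ be one more than the number of vertices so far. To $z$ and to each $s$, attach $K$ new vertices, each by three parallel edges.

Let $k$ be the number of vertices added in step 4.

Consider a 3-edge-connected subgraph with at least $k$ vertices. By the choice of $K$, it contains a vertex from every batch in step 4. It therefore contains $z$ and every $s$. At least three of its edges leave the set formed by $s$ and its batch, so it contains a link adjacent to $s$.

That link has degree three, so both its ports are present. Each of these ports uses at least three of its four edges, so a vertex of its cycle is present. Cycle vertices have degree three, which forces the whole cycle, including its edge of cost 1. The labels whose cycles are present thus form a MinRep solution of size at most the cost.

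Conversely, take a MinRep solution. Use the hub, the cycles and ports of the chosen labels, every $s$, one suitable link for each $s$, and all the batches. The cycle and ports of a label, together with $z$, form a wheel in which each rim vertex is replaced by a triangle. This graph is 3-edge-connected. After contracting these graphs into $z$, each $s$ and its link form a triangle with $z$ whose edge multiplicities are $2,2,1$. That graph is 3-edge-connected too, and the batches preserve the property. The subgraph is therefore feasible, and its cost is the number of chosen labels.

The two optima are equal and the construction has polynomial size, which proves the theorem. ∎
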